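\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Tc}{T_{\mathrm{commit}}}

\begin{document}

\title{A Short Regret Proof for Multi-agent Bandits
with Stochastic Sharable Arm Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Regret Proof for Bandits with Sharable Arm Capacities}
\institute{}
\maketitle

\begin{abstract}
Xie, Mo, Lian, Wang and Chen showed that a distributed explore then commit
algorithm has logarithmic regret in a multi-player multi-armed bandit (MAB)
where $K$ players share randomly arriving requests.
We give a simpler proof of their theorem for the same algorithm.
The longest part of the original proof estimates how many rounds the players
need to commit to arms. We show that this estimate is unnecessary:
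the expected loss of a round is at most the expected number of players who
commit in that round, so the whole committing process costs at most $K$.
We also analyze the exploration phase with Hoeffding's inequality alone,
and we verify the consensus step by taking the intersection and the union of
$K$ sets. The resulting bound implies the original one with its stated
constants.
\end{abstract}

\section{Introduction}

In a multi-player MAB, several players learn to use a common set of arms
without talking to each other \cite{Anandkumar2011,Besson2018,Rosenski2016}.
Xie \textit{et al.} \cite{Xie2024} adapted this model to ridesharing and food
delivery. Each of $M$ arms receives a random number of requests per round, and
each of $K$ players can serve one request at the arm he pulls.
Their algorithm explores for $T_0$ rounds, spends $M$ rounds agreeing on an
optimal \emph{arm pulling profile} (the number of players at each arm), and then
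lets the players fill this profile by random trials.
Their main result \cite[Theorem 5]{Xie2024} bounds the regret by
$K(T_0+M+\Tc)$ plus a term for failed exploration, and this is $O(\ln T)$ for a
suitable $T_0$.

Here $\Tc$ is a sum of reciprocals of binomial probabilities that bounds the
expected duration of the random trials. Deriving it takes a monotonicity lemma
for binomial probabilities in two parameters, followed by a tail bound for each
arm. The following example suggests a more direct way to account for the trials.

\begin{example}
Three players aim at the profile $(2,1,0)$. Each draws arm $1$ with probability
$2/3$ and arm $2$ with probability $1/3$, and commits if his arm is not
overfull. Arm $1$ is drawn by $3$, $2$, $1$ or $0$ players with probabilities
$8/27$, $12/27$, $6/27$ and $1/27$. These outcomes leave $1$, $0$, $1$ and $2$
target positions empty, and they make $0$, $3$, $1$ and $0$ players commit.
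On average, $16/27$ positions are wasted while $42/27$ players commit.
\end{example}

\noindent
A player commits only once.
\textit{Do the expected commitments always pay for the expected waste?}
The original analysis of exploration combines the Dvoretzky--Kiefer--Wolfowitz
(DKW) inequality, Hoeffding's inequality and a lower tail bound on the sample
sizes. \textit{Is Hoeffding's inequality enough?}
Both answers are yes. Our contributions are:

\begin{itemize}
\item
In the offline setting, we prove that committing costs at most $K$ in
expectation (Theorem \ref{thm:commit}). The proof uses only that a player's draw
is independent of the other draws. It evaluates no binomial probability and
bounds no stopping time. The earlier bound was $K\Tc\ge KM$.

\item
In the online setting, we prove a regret bound (Theorem \ref{thm:regret}) that
implies the main theorem of \cite{Xie2024} (Corollary \ref{cor:source}).
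The only outside result used is Hoeffding's inequality.
The complete proof is in Appendices \ref{app:greedy}--\ref{app:regret}.
\end{itemize}

\section{Related Work}

\noindent
{\bf Multi-player MAB with collision.}
Anandkumar \textit{et al.} \cite{Anandkumar2011} obtained logarithmic regret when
colliding players earn nothing.
Rosenski \textit{et al.} \cite{Rosenski2016} introduced Musical Chairs, in which
uniform exploration is followed by random trials until every player has an arm
of his own. They bounded the cost of the trials by $2e^2K^2$ through their
duration.
Besson and Kaufmann \cite{Besson2018} bounded the collisions of MCTopM by
counting a player's transitions between the fixed and non-fixed states.
Chakraborty \textit{et al.} \cite{Chakraborty2026} analyzed Musical Chairs
through the expected number of players seated per round, which gave $O(K)$
rounds and $O(K^2)$ regret.
The last two arguments are the closest precedents we know for
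Theorem \ref{thm:commit}. In these works players do not see which arms are
vacant, so their bounds are not comparable with ours.

\noindent
{\bf MAB with sharable arms.}
Wang \textit{et al.} \cite{Wang2022} studied decentralized players who share arms
of unknown deterministic capacity.
Xie \textit{et al.} \cite{Xie2024} treated stochastic capacities, and theirs is
the only earlier proof of Corollary \ref{cor:source} that we know.
Xie \textit{et al.} \cite{Xie2025} later considered a centralized model with
priorities.

\noindent
{\bf Summary of difference.}
The model and all algorithms below are those of \cite{Xie2024}. So are
Lemma \ref{lem:greedy}, the statement and idea of Lemma \ref{lem:consensus}, and
the splitting of regret into phases. We prove them again to be self-contained.
Our main step is Theorem \ref{thm:commit}, which replaces Lemma 4 and Theorem 2
of \cite{Xie2024}. It is a potential argument of the usual kind, with the number
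of uncommitted players as the potential. Its one-round inequality can also be
derived from de Moivre's formula for the mean absolute deviation of a binomial
variable \cite{Diaconis1991}, which we do not need.
In Lemma \ref{lem:explore} we use the standard device of averaging Hoeffding's
bound over a random sample size.

\section{Platform Model and Problem Formulation}

\subsection{The platform model}

There are arms $\mathcal{M}\triangleq\{1,\ldots,M\}$, players
$\mathcal{K}\triangleq\{1,\ldots,K\}$ and rounds $t=1,\ldots,T$.
In round $t$, arm $m$ receives
$D_{t,m}\in\mathcal{D}\triangleq\{1,\ldots,d_{\max}\}$ requests, whose rewards lie
in $[0,1]$ and have mean $\mu_m$. Request counts and rewards are independent of
each other, and are independent and identically distributed (IID) across rounds.
Write
\[
p_{m,d}\triangleq\PP[D_{t,m}=d],\qquad P_{m,d}\triangleq\PP[D_{t,m}\ge d].
\]
Each player pulls one arm per round, using private randomness.
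If $n_{t,m}$ players pull arm $m$, a uniformly random subset of
$\min\{n_{t,m},D_{t,m}\}$ of them serve one request each and observe its reward.
All $n_{t,m}$ and $D_{t,m}$ are then announced. There is no other communication.

\subsection{Online learning problem}

A profile is a vector $\bm{n}=(n_1,\ldots,n_M)$ of nonnegative integers with sum
$K$. Its expected reward is
\[
U(\bm{n})\triangleq\sum\nolimits_{m\in\mathcal{M}}
\mu_m\,\EE[\min\{n_m,D_{t,m}\}]\in[0,K].
\]
A profile is optimal if it maximizes $U$. Let $\bm{n}^\ast$ be optimal and let
$\bm{n}_t$ be the profile played in round $t$. The players know neither $\mu_m$
nor $p_{m,d}$, and their regret is
$R_T\triangleq\sum_{t=1}^T\EE[U(\bm{n}^\ast)-U(\bm{n}_t)]$.

\section{The Offline Optimization Problem}

\subsection{Searching the optimal arm pulling profile}

Call $(m,d)\in\mathcal{M}\times\mathcal{K}$ a \emph{slot}, with \emph{gain}
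$g_{m,d}\triangleq\mu_mP_{m,d}\in[0,1]$. A profile $\bm{n}$ \emph{occupies} the
$K$ slots with $d\le n_m$. Since $\min\{n,D\}$ counts the integers
$1\le d\le n$ with $D\ge d$,
\begin{equation}
U(\bm{n})=\sum\nolimits_{m\in\mathcal{M}}\sum\nolimits_{d=1}^{n_m}g_{m,d}.
\label{eq:slots}
\end{equation}
Let $\theta$ be the $K$-th largest gain, counted with multiplicity. A slot is
\emph{high}, \emph{borderline} or \emph{low} if its gain is above, equal to or
below $\theta$. Define the gap
\[
\gamma\triangleq\min\{|g_{m,d}-\theta| : g_{m,d}\ne\theta\}\in(0,1].
\]

\noindent
{\bf Standing assumptions.}
We assume $M\ge3$, $p_{m,d}>0$ for all $m\in\mathcal{M}$ and $d\in\mathcal{D}$,
$K\ge2$ and $\theta>0$. All four are inherited from \cite{Xie2024}.
The first two are stated in its Theorem 4 and Lemma 3, on which its regret
theorem rests. The last two are implicit in its definition of $\gamma$, which
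refers to a gain above $\theta$ and a gain below $\theta$.
Appendix \ref{app:extra} treats $K=1$ and $\theta=0$ as well.

Algorithm \ref{algo:greedy} is the greedy search, written for a general array
$\bm{h}$ of slot values.\footnote{We follow the text of \cite{Xie2024}. The update
in its pseudocode has an index that is off by one.}

\begin{algorithm}[htb]
\caption{\texttt{OptArmPulProfile}$(\bm{h})$}
\label{algo:greedy}
\begin{algorithmic}[1]
\STATE $\bm{n}\leftarrow\bm{0}$
\STATE Repeat $K$ times: choose any $m$ maximizing $h_{m,n_m+1}$ and set
$n_m\leftarrow n_m+1$
\RETURN $\bm{n}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:greedy}
\textup{(i)} If $h_{m,d}$ is non-increasing in $d$, the output of
Algorithm \ref{algo:greedy} occupies $K$ slots with the largest values of
$\bm{h}$.
\textup{(ii)} A profile is optimal if and only if it occupies every high slot and
no low slot.
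\textup{(iii)} Each arm has at most one borderline slot.
\end{lemma}

\noindent
By Lemma \ref{lem:greedy}, a player only has to rank the three classes of slots
correctly. The order inside a class does not matter.

\subsection{Committing to optimal arm pulling profile}

Suppose that all players hold the same target $\bm{n}^\ast$. The number of
\emph{vacancies} $v_m\ge0$ of arm $m$ is $n_m^\ast$ minus the number of players
committed to it. Thus $N\triangleq\sum_m v_m$ is the number of uncommitted
players. Every player can track $\bm{v}$ from the announcements, as
Algorithm \ref{algo:commit} shows.

\begin{algorithm}[htb]
\caption{\texttt{CommitOptArmPulProfile}$(\bm{n}^\ast)$}
\label{algo:commit}
\begin{algorithmic}[1]
\STATE No player is committed, and $\bm{v}\leftarrow\bm{n}^\ast$
\FOR{each remaining round $t$}
\STATE Each committed player pulls his arm
\STATE Each uncommitted player independently draws and pulls arm $m$ with
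probability $v_m/N$
\STATE For each $m$ with $n_{t,m}\le n^\ast_m$: the players at $m$ commit to it,
and $v_m\leftarrow n^\ast_m-n_{t,m}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:commit}
Run the loop of Algorithm \ref{algo:commit} for any number of rounds, from any
state with $v_m\ge0$ for all $m$. Summing over these rounds,
\[
\sum\nolimits_t\EE[U(\bm{n}^\ast)-U(\bm{n}_t)]\le K.
\]
\end{theorem}

\noindent
Theorem \ref{thm:commit} says that the entire process can be charged as a single
lost round. The pseudocode in \cite{Xie2024} also applies the test of step 5 to
the round before the loop. This only changes the starting state, so it is
covered.

\section{Online Learning Algorithm}

\subsection{Exploration Phase}

For $T_0$ rounds, each player pulls a uniformly random arm.
Let $\widehat{\mu}^{(k)}_m$ be the average of the rewards that player $k$ observes
at arm $m$ (zero if there are none). Let $\widehat{P}_{m,d}$ be the fraction of
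these rounds with $D_{t,m}\ge d$, which is the same for all players.
Player $k$ runs Algorithm \ref{algo:greedy} on the estimated gains
$\widehat{g}^{(k)}_{m,d}\triangleq\widehat{\mu}^{(k)}_m\widehat{P}_{m,d}$
and obtains a profile $\widehat{\bm{n}}(k)$.

Let $c_m$ be the probability that a given player observes a reward at arm $m$ in
a given exploration round, and let $c\triangleq\min_m c_m$.
Since $D_{t,m}\ge1$, we have $c\ge1/(MK)$.

\begin{lemma}
\label{lem:explore}
Let $\delta_1,\delta_2\in(0,1)$ and suppose that
\begin{equation}
T_0\ge\frac{4}{\gamma^2}
\left(\sqrt{\tfrac12\ln\delta_1^{-1}}+\sqrt{c^{-1}\ln\delta_2^{-1}}\right)^2 .
\label{eq:T0}
\end{equation}
With probability at least $1-MK(\delta_1+\delta_2)$, every $\widehat{\bm{n}}(k)$
is optimal.
\end{lemma}

\noindent
Lemma \ref{lem:explore} needs no separate term for small sample sizes. It also
avoids the factor $2$ in front of $\delta_1$ and $\delta_2$ that appears in the
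proof, though not in the statement, of \cite[Theorem 3]{Xie2024}.

\subsection{Committing Phase}

The profiles $\widehat{\bm{n}}(k)$ may be optimal and still differ. Before
committing, the players therefore run Algorithm \ref{algo:consensus}, in which
they display one coordinate per round, modulo $M$.

\begin{algorithm}[htb]
\caption{\texttt{Consensus}$(k,\widehat{\bm{n}}(k))$}
\label{algo:consensus}
\begin{algorithmic}[1]
\FOR{$m=1,\ldots,M$}
\STATE In round $T_0+m$, pull arm $a=1+(\widehat{n}_m(k)\bmod M)$
\STATE Let $i$ and $j$ be the smallest and the largest arm pulled by anyone in
this round
\STATE Call $m$ \emph{disputed} if $i<j$
\STATE \emph{Mark} $m$ if ($j-i=1$ and $a\ne i$) or ($j-i>1$ and $a\ne j$)
\ENDFOR
\STATE Subtract $1$ from each marked coordinate of $\widehat{\bm{n}}(k)$, and let
$r$ be the number of marks
\STATE Add $1$ to the $r$ disputed coordinates of largest index, and return the
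result
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:consensus}
If every $\widehat{\bm{n}}(k)$ is optimal, then Algorithm \ref{algo:consensus}
returns the same optimal profile to all players.
\end{lemma}

\noindent
Lemma \ref{lem:consensus} supplies the common target that
Theorem \ref{thm:commit} requires.

\subsection{Putting Them Together and Regret Analysis}

Algorithm \ref{algo:all} is Algorithm 5 of \cite{Xie2024}. Our analysis assumes
nothing about the arms pulled after a failed exploration.

\begin{algorithm}[htb]
\caption{The learning algorithm of player $k$}
\label{algo:all}
\begin{algorithmic}[1]
\STATE Explore uniformly for $T_0$ rounds and compute $\widehat{\bm{g}}^{(k)}$
\STATE $\widehat{\bm{n}}(k)\leftarrow$
\texttt{OptArmPulProfile}$(\widehat{\bm{g}}^{(k)})$
\STATE $\widetilde{\bm{n}}\leftarrow$ \texttt{Consensus}$(k,\widehat{\bm{n}}(k))$
\STATE Follow \texttt{CommitOptArmPulProfile}$(\widetilde{\bm{n}})$ until round $T$
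\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:regret}
Suppose that \eqref{eq:T0} holds. For every real $C$ with $1\le C\le T-T_0-M$,
the regret of Algorithm \ref{algo:all} satisfies
\begin{equation}
R_T\le K(T_0+M+C)+(T-T_0-M-C)\,K^2M(\delta_1+\delta_2).
\label{eq:regret}
\end{equation}
In particular, if $T\ge2$ and $T_0\ge4\gamma^{-2}(2^{-1/2}+c^{-1/2})^2\ln T$, then
\begin{equation}
R_T\le K(T_0+M+1)+2MK^2 .
\label{eq:log}
\end{equation}
\end{theorem}

To state the original theorem, put $x\triangleq\sqrt{\frac12\ln\delta_1^{-1}}$ and
$y_m\triangleq\sqrt{c_m^{-1}\ln\delta_2^{-1}}$. The exploration length and the
committing time in Theorems 3 and 2 of \cite{Xie2024} are
\begin{align*}
T^\circ(\delta_1,\delta_2)&\triangleq\max_{m\in\mathcal{M}}
\frac{4x^2y_m^2}{\bigl(\sqrt{(x+y_m)^2+2\gamma xy_m}-x-y_m\bigr)^2},\\
\Tc&\triangleq\sum_{m\in\mathcal{M}}
\left[\binom{K}{n^\ast_m}\Bigl(\frac{n^\ast_m}{K}\Bigr)^{n^\ast_m}
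\Bigl(1-\frac{n^\ast_m}{K}\Bigr)^{K-n^\ast_m}\right]^{-1},
\end{align*}
where $\bm{n}^\ast$ is any optimal profile and $0^0=1$.

\begin{corollary}[Theorem 5 of \cite{Xie2024}]
\label{cor:source}
If $T_0\ge T^\circ(\delta_1,\delta_2)$ and $T\ge T_0+M+\Tc$, then
\begin{align*}
R_T\le{}&T_0K+MK+K\Tc\\
&+(T-T_0-M-\Tc)K^2
\Bigl[M\delta_1+M\delta_2+\sum_{m\in\mathcal{M}}e^{-T_0c_m/8}\Bigr].
\end{align*}
If $T_0=\lceil\max\{T^\circ(1/T,1/T),\,8c^{-1}\ln T\}\rceil$, then $R_T=O(\ln T)$.
\end{corollary}

\noindent
The two hypotheses of the first claim are implicit in \cite{Xie2024}. Its proof
ties $\delta_1,\delta_2$ to $T_0$ through its Theorem 3, and treats
$T-T_0-M-\Tc$ as a number of remaining rounds. As in \cite{Xie2024}, the choice of
$T_0$ depends on $\gamma$ and $c$.

\section{Conclusion}

We gave a short proof of the regret theorem of Xie \textit{et al.} for their own
algorithm. Charging losses to commitments removes the analysis of the committing
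time and lowers the bound for that phase from $K\Tc$ to $K$. The rest of the proof
is Hoeffding's inequality and the description of optimal profiles by their
borderline slots.

\appendix

\section{Technical Proofs}

\subsection{Proof of Lemma \ref{lem:greedy}}
\label{app:greedy}

(i) The first unoccupied slot of an arm is a best unoccupied slot of that arm.
Hence each step takes a best unoccupied slot overall.
(ii) By \eqref{eq:slots} and (i), the maximum of $U$ is the sum of the $K$ largest
gains. A set of $K$ slots has this sum exactly when it contains every high slot
and no low slot.
(iii) The gains of an arm are non-increasing in $d$, and $g_{m,d}=\theta>0$
implies $g_{m,d}-g_{m,d+1}=\mu_mp_{m,d}>0$. \qed

\subsection{Proof of Theorem \ref{thm:commit}}

Fix a round and condition on the past. If $N=0$, there is no loss. Otherwise, let
$Y_m$ be the number of uncommitted players who draw arm $m$. This arm has
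unoccupied target slots only if $Y_m<v_m$, and then it has at most $v_m$ of them.
Gains lie in $[0,1]$, so \eqref{eq:slots} gives
\[
\EE[U(\bm{n}^\ast)-U(\bm{n}_t)]\le\sum\nolimits_m v_m\,\PP[Y_m<v_m].
\]
An uncommitted player commits to $m$ exactly when he draws $m$ and fewer than
$v_m$ of the \emph{other} uncommitted players draw $m$. These two events are
independent, and the second one contains $\{Y_m<v_m\}$. Summing over the arms and
the $N$ uncommitted players,
\[
\EE[\text{number of new commitments}]\ge
N\sum\nolimits_m\frac{v_m}{N}\,\PP[Y_m<v_m].
\]
The two right-hand sides are equal. Now average over the past and sum over the
rounds. There are at most $K$ commitments in total. \qed

\subsection{Proof of Lemma \ref{lem:explore}}
\label{app:explore}

We use Hoeffding's inequality \cite{Hoeffding1963}: if $\bar Z$ is the average of
$n$ IID variables in $[0,1]$ and $z>0$, then each of $\PP[\bar Z\ge\EE\bar Z+z]$
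and $\PP[\bar Z\le\EE\bar Z-z]$ is at most $e^{-2nz^2}$.

We may assume $\delta_2\le1/4$, since otherwise $MK\delta_2>1$. Define
$\alpha,\beta>0$ by $\delta_1=e^{-2T_0\alpha^2}$ and $\delta_2=e^{-cT_0\beta^2}$.
Then \eqref{eq:T0} reads $\alpha+\beta\le\gamma/2$. Consider the inequalities
\begin{align}
|\widehat{\mu}^{(k)}_m-\mu_m|&<\beta
&&\text{for all players and arms},\label{eq:mu}\\
\widehat{P}_{m,d}-P_{m,d}&>-\alpha
&&\text{for high and borderline slots},\label{eq:lower}\\
\widehat{P}_{m,d}-P_{m,d}&<\alpha
&&\text{for low and borderline slots}.\label{eq:upper}
\end{align}
Suppose that they all hold. Since
\[
\widehat{g}^{(k)}_{m,d}-g_{m,d}
=\widehat{P}_{m,d}\,(\widehat{\mu}^{(k)}_m-\mu_m)
+\mu_m(\widehat{P}_{m,d}-P_{m,d}),
\]
every player estimates the high slots above $\theta+\gamma/2$, the low slots below
$\theta-\gamma/2$, and the borderline slots in between. Fewer than $K$ slots are
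high, and at least $K$ are high or borderline. By Lemma \ref{lem:greedy}(i) and
(ii), every $\widehat{\bm{n}}(k)$ is optimal.

By Lemma \ref{lem:greedy}(iii), \eqref{eq:lower} and \eqref{eq:upper} consist of
at most $K+1$ inequalities per arm. Those with $d=1$ always hold, because
$\widehat{P}_{m,1}=P_{m,1}=1$. This leaves at most $MK$ inequalities in total, and
each fails with probability at most $e^{-2T_0\alpha^2}=\delta_1$.

For \eqref{eq:mu}, let $S\sim\mathrm{Bin}(T_0,c_m)$ be the number of rewards that
player $k$ observes at arm $m$. Exploration and allocation ignore reward values,
so given $S$ these rewards are IID with mean $\mu_m$. Hoeffding's bound, which is
trivial for $S=0$, gives
\begin{align*}
\PP\bigl[|\widehat{\mu}^{(k)}_m-\mu_m|\ge\beta\bigr]
&\le2\,\EE\bigl[e^{-2\beta^2S}\bigr]
=2\bigl(1-c_m(1-e^{-2\beta^2})\bigr)^{T_0}\\
&\le2e^{-\frac32cT_0\beta^2}=2\delta_2^{3/2}\le\delta_2 .
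\end{align*}
Here we used $1-e^{-u}\ge u-u^2/2\ge3u/4$ for $u=2\beta^2\le1/2$.
There are $MK$ pairs $(k,m)$, and a union bound finishes the proof. \qed

\subsection{Proof of Lemma \ref{lem:consensus}}

Let $\ell_m$ be the number of high slots of arm $m$, let $s=K-\sum_m\ell_m$, and
let $B$ be the set of arms with a borderline slot. By Lemma \ref{lem:greedy}, the
optimal profiles are exactly the vectors $\bm{\ell}+\bm{1}_A$ with $A\subseteq B$
and $|A|=s$, where $\bm{1}_A$ is the indicator vector of $A$. Write
\[
\widehat{\bm{n}}(k)=\bm{\ell}+\bm{1}_{A_k},\qquad
I=\bigcap\nolimits_k A_k,\qquad J=\bigcup\nolimits_k A_k .
\]
The values $\ell_m$ and $\ell_m+1$ are displayed, in this order, either on arms
$i$ and $i+1$ for some $i$, or on arms $M$ and $1$. Step 5 tells these cases apart
because $M-1>1$. Hence the disputed set is $J\setminus I$, and player $k$ marks
exactly $A_k\setminus I$. After step 7, every player holds $\bm{\ell}+\bm{1}_I$
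and the same number $r=s-|I|\le|J\setminus I|$. In step 8, they all add the same
$r$ elements of $J\setminus I$ to $I$, which gives a common subset of $B$ of size
$s$. \qed

\subsection{Proof of Theorem \ref{thm:regret} and Corollary \ref{cor:source}}
\label{app:regret}

Let $\varepsilon$ be the probability that some $\widehat{\bm{n}}(k)$ is not
optimal. Every round costs at most $K$. Given that all $\widehat{\bm{n}}(k)$ are
optimal, Lemma \ref{lem:consensus} and Theorem \ref{thm:commit} bound the total
expected cost after round $T_0+M$ by $K\le KC$. Therefore
\begin{align*}
R_T&\le K(T_0+M)+(1-\varepsilon)KC+\varepsilon K(T-T_0-M)\\
&=K(T_0+M+C)+\varepsilon K(T-T_0-M-C),
\end{align*}
and Lemma \ref{lem:explore} gives \eqref{eq:regret}. Taking $C=1$ and
$\delta_1=\delta_2=1/T$ gives \eqref{eq:log} when $T\ge T_0+M+1$. For smaller $T$,
\eqref{eq:log} follows from $R_T\le KT$.

For the corollary, squaring shows that
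\[
\sqrt{(x+y_m)^2+2\gamma xy_m}\le x+y_m+\frac{\gamma xy_m}{x+y_m}.
\]
Thus $T^\circ\ge\max_m4(x+y_m)^2/\gamma^2$, which is the right-hand side of
\eqref{eq:T0}. Each summand of $\Tc$ is the reciprocal of a probability, so
$\Tc\ge M\ge1$. The first claim is then \eqref{eq:regret} with $C=\Tc$, weakened
by a nonnegative term. The second claim follows from \eqref{eq:log}, because
$T^\circ(1/T,1/T)$ is a constant multiple of $\ln T$. \qed

\section{Supplementary Remarks}
\label{app:extra}

The proofs above use nothing from this appendix.

\medskip\noindent
{\bf The cases $K=1$ and $\theta=0$.}
Assume that not all gains are equal, since otherwise the regret is zero.
If $K=1$, the gains are the $\mu_m$, and it suffices to bound $\widehat{\mu}_m$
from below on the best arms and from above on the others. With one tail per arm,
the computation in Appendix \ref{app:explore} gives failure probability at most
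$M\delta_2^{3/2}\le M\delta_2$. Consensus is trivial.
If $\theta=0$, the borderline slots almost surely have estimated gain zero, so
they can be dropped from \eqref{eq:lower} and \eqref{eq:upper}. When the remaining
inequalities hold, each player first takes all high slots and then meets only
ties. If ties go to the smallest index, as suggested in \cite{Xie2024}, all players
obtain the same optimal profile, and Algorithm \ref{algo:consensus} leaves it
unchanged. So Theorem \ref{thm:regret} holds in both cases, with this
tie-breaking rule in the second.

\medskip\noindent
{\bf The value of $c_m$.}
We use the definition of $c_m$ as a probability given in \cite{Xie2024}.
Explicitly,
\[
c_m=M^{-K}\sum_{d\in\mathcal{D}}p_{m,d}\sum_{n=0}^{K-1}\binom{K-1}{n}w_{n,d},
\]
where $w_{n,d}=(M-1)^{K-1-n}\min\{1,d/(n+1)\}$.
The closed form printed in \cite{Xie2024} has $\min\{1,d/n\}$, read as $1$ for
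$n=0$, in place of $w_{n,d}$. Under the standing assumptions, the printed value is
at most $c_m$. Indeed, $w_{n,d}\ge\min\{1,d/n\}$ for $1\le n\le K-2$, and
$w_{0,d}\ge2$ covers the two terms $n=0$ and $n=K-1$. Our proofs work for any
positive $c\le\min_m c_m$, so Corollary \ref{cor:source} also holds with the
printed values.

\medskip\noindent
{\bf The committing time.}
Theorem 2 of \cite{Xie2024}, which we bypassed, says that all players commit
within $\Tc$ rounds in expectation. Its proof can also be shortened, keeping its
outline. Let
\[
b(u,w)\triangleq\max_{0\le q\le1}\binom{u+w}{u}q^u(1-q)^w=b(w,u).
\]
For $w\ge1$, the maximum is attained at $q=u/(u+w)$, where
$\binom{u+w}{u}(1-q)=\binom{u+w-1}{u}$. Hence $b(u,w)\le b(u,w-1)$, and by symmetry
$b$ is non-increasing in both arguments. Given the past, an arm with $v_m\ge1$ is
filled in the next round with probability
$b(v_m,N-v_m)\ge b(n^\ast_m,K-n^\ast_m)$. Its expected filling time is therefore at
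most $1/b(n^\ast_m,K-n^\ast_m)$, and these bounds sum to $\Tc$.

\end{document}
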